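# The locality gap of maximum clustering with equal cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A complete graph with $n$ vertices and non-negative edge weights is to be split into clusters of size $c$, maximizing the weight inside the clusters. We ask how bad a solution can be if it cannot be improved by relocating at most $t$ vertices. We find the exact worst-case ratio for all $c,t\ge2$, both for arbitrary weights and for metrics with distances in $[1,2]$. For general metrics, as the number of clusters grows, we find it to within $O(1/c)$: it is $4/(8-t/c)$ for $t\le 2c$, and $2/3$ from then on. Much larger moves do not help. For every $\varepsilon>0$ there are arbitrarily large metric instances with a solution of ratio at most $2/3+\varepsilon$ that can be improved only by relocating $\Omega(n)$ vertices.

*Keywords:* Maximum clustering; Local search; Locality gap; Lower bounds

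## 1. Introduction

An instance of MAXIMUM CLUSTERING WITH GIVEN CLUSTER SIZES is a complete graph on a set $V$ of $n$ vertices, with edge weights $w(u,v)\ge0$, and sizes $c_1\ge\dots\ge c_p$ whose sum is $n$. A *solution* is a partition $(A_1,\dots,A_p)$ of $V$ with $|A_i|=c_i$. Its edges are those that lie inside a cluster, and we maximize their total weight. The instance is *metric* if $w$ obeys the triangle inequality. Unless stated otherwise, all sizes equal some $c\ge2$.

The *distance* between two solutions is the number of vertices whose cluster index differs. A solution is *$t$-optimal* if no solution within distance $t$ is heavier. The *locality gap* of a class of instances is the infimum, over the class, of the ratio between the weight of a $t$-optimal solution and the optimum. Local search is widely used for this problem; see for example [10].

Feo and Khellaf [5] used matchings to obtain, for metric instances, the ratio $c/(2c-2)$ for even $c$ and $(c+1)/(2c)$ for odd $c$. For arbitrary weights their ratios are $1/(c-1)$ and $1/c$, and $1/2$ was obtained in [4] for $c=3,4$. Better ratios for $c=3$ follow from [12,13]. Hassin and Rubinstein [7] showed that a random solution achieves $1/2$ on metric instances. For large unequal sizes they obtained a ratio tending to $3/8$, which was later raised to one tending to $1/2$ [2,8].

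Hassin and Rubinstein also considered local search. Example 2 of [7] is a $t$-optimal solution of ratio $O(t^2/c)$, so local search has no constant guarantee in general. That example violates the triangle inequality, however, and it says nothing once $t^2$ is comparable to $c$. It leaves open whether local search can improve on $1/2$ for metric instances, and by how much.

We show that for large $c$ it reaches $2/3$ and goes no further. We first define an explicit function $\theta(c,t)$. For all $c,t\ge2$, the locality gap is exactly $\theta(c,t)$ for arbitrary weights, and exactly $(1+\theta(c,t))/2$ for weights in $[1,2]$, which are always metric. For general metrics with $p\to\infty$, the gap is within $O(1/c)$ of the latter value. The table shows the main cases.

| | Arbitrary weights | Weights in $[1,2]$ | All metrics, $p\to\infty$ |
|---|---|---|---|
| $t=2k$, $1\le k\le c-1$ | $\dfrac{k+1}{4c-k-3}$ | $\dfrac{2c-1}{4c-k-3}$ | between $\dfrac{2c-2}{4c-k-3}$ and $\dfrac{2c-1}{4c-k-3}$ |
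| $t\to\infty$ | $\dfrac{c}{3c-4}$ | $\dfrac{2c-2}{3c-4}$ | between $\dfrac23$ and $\dfrac{2c-2}{3c-4}$ |

For $c\ge3$, the upper bounds in the last row persist, up to any $\varepsilon>0$, when $t=\gamma n$ for a constant $\gamma=\gamma(c,\varepsilon)>0$. These bounds need no complexity assumption, and they concern local search only. As a by-product we get a $(2/3-\varepsilon)$-approximation for metric instances that is polynomial for fixed $c$. This exceeds the ratio of [5] for every $c\ge5$. We do not close the $O(1/c)$ interval for general metrics, and we prove no matching guarantee for general metrics with unequal sizes.

The closest analyses are those of set packing by Hurkens and Schrijver [9] and by Arkin and Hassin [1]. For sets of size $c$ with arbitrary weights, the limiting gap is $1/(c-1)$ [1]. Our gap stays bounded away from zero because a cluster that loses a vertex keeps its other edges. We take from this literature the use of graphs of large girth as bad examples. Sviridenko and Ward [11] gave random set packing instances that resist moves of linear size. Comparing a swap optimum with an average solution goes back to Grover [6]. Section 3 combines that idea with the use of the triangle inequality in [5,7].

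We write $w(S)$ for the weight of the edges inside $S\subseteq V$. Throughout, $\mathcal A$ is the solution under study and $apx$ is its weight, while $\mathcal O$ is an optimal solution and $opt$ is its weight. The clusters containing $v$ are $A(v)\in\mathcal A$ and $O(v)\in\mathcal O$. We let $D(v)$ be the weight of the edges of $\mathcal A$ at $v$, so that $\sum_vD(v)=2\,apx$. To describe a move, we think of each vertex as occupying a *seat* in its cluster of $\mathcal A$.

## 2. A guarantee for arbitrary weights

For $1\le h\le c-1$ define
$$g(h)=\binom{h+1}{2},\qquad \lambda(h)=h(c-1)-\binom h2,\qquad f(h)=\lambda(h)+(h-1)(c-1).$$
Thus $\lambda(h)=\binom c2-\binom{c-h}2$ counts the edges of a cluster that touch $h$ given vertices. Call a non-empty sequence $(h_1,\dots,h_\ell)$ with entries in $\{1,\dots,c-1\}$ *$t$-admissible* if $1+\sum_i(2h_i-1)\le t$. For $t\ge2$, let
$$\theta(c,t)=\max\frac{\sum_i g(h_i)}{c-1+\sum_i f(h_i)},$$
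where the maximum is over the $t$-admissible sequences.

**Lemma 1.** *For $1\le k\le c-1$ and $\ell\ge1$,*
$$\theta(c,2k)=\frac{k+1}{4c-k-3},\qquad \theta\bigl(c,\ell(2c-3)+1\bigr)=\frac{c\ell}{(3c-4)\ell+2}.$$
*Moreover, $g(h)\le\frac{c}{3c-4}f(h)$ for $1\le h\le c-1$. Hence $\theta(c,t)<\frac c{3c-4}\le1$, and $\theta(c,t)\to\frac c{3c-4}$ as $t\to\infty$.*

**Proof.** With $x=2h-1$ we have
$$\frac{g(h)}{x}=\frac{x+4+3/x}{8},\qquad \frac{f(h)}x=c-1-\frac{x-1/x}{8}.$$
On odd positive integers the first expression is non-decreasing and the second is decreasing. Therefore $g(h)/f(h)\le g(c-1)/f(c-1)=c/(3c-4)$.

By the same monotonicity, a sequence with entries at most $k$ and $\sum_i(2h_i-1)=\sigma(2k-1)$ has ratio at most
$$\frac{\sigma g(k)}{c-1+\sigma f(k)},$$
which increases with $\sigma$. If $t=2k$, then all entries are at most $k$ and $\sigma\le1$, so the one-term sequence $(k)$ is best. If $t=\ell(2c-3)+1$, take $k=c-1$. Then $\sigma\le\ell$, so $\ell$ copies of $c-1$ are best. Substitution gives the two formulas. The limit follows because $\theta$ is non-decreasing in $t$. □

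**Theorem 1.** *Let $c,t\ge2$ and let $\mathcal A$ be $t$-optimal. Then $apx\ge\theta(c,t)\,opt$. If all weights lie in $[1,2]$, then $apx\ge\frac12(1+\theta(c,t))\,opt$.*

**Proof.** Form the bipartite multigraph with sides $\mathcal A$ and $\mathcal O$ in which each $v\in V$ is an edge joining $A(v)$ to $O(v)$. It is $c$-regular, so by König's theorem it splits into $c$ perfect matchings. Hence $V$ can be colored with $1,\dots,c$ so that every cluster of either solution contains each color once. Fix such a coloring.

For $A\in\mathcal A$, let $z(A)$ be its vertex of color 1, let $A^*=O(z(A))$, and let $y(A)$ be the vertex of color 2 in $A^*$. The map $y$ is a bijection from $\mathcal A$ to the vertices of color 2. So there is a permutation $\pi$ of $\mathcal A$ such that $y(\pi(A))$ is the vertex of color 2 in $A$.

Let $X(A,h)$ and $U(A,h)$ be the sets of vertices with colors $2,\dots,h+1$ in $A$ and in $A^*$, respectively. Put
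$$\varphi(A,h)=w\bigl(U(A,h)\cup\{z(A)\}\bigr)-\bigl[w(A)-w(A\setminus X(A,h))\bigr]-\sum_{u\in U(A,h)\setminus\{y(A)\}}D(u).$$
Let $(h_1,\dots,h_\ell)$ be $t$-admissible, let $B_1\in\mathcal A$, and let $B_{i+1}=\pi(B_i)$. We claim that
$$\sum_{i=1}^{\ell}\varphi(B_i,h_i)\le D(y(B_1)).\tag{1}$$

Suppose first that $B_1,\dots,B_\ell$ are distinct. Write $U_i=U(B_i,h_i)$ and $X_i=X(B_i,h_i)$, and let $U$ and $X$ be their respective unions. Both have $\sum_ih_i$ elements. Move each $U_i$ to the seats of $X_i$, and move $X\setminus U$ arbitrarily to the seats of $U\setminus X$. The vertices $y(B_2),\dots,y(B_\ell)$ lie in $U\cap X$, so the number of relocated vertices is at most
$$|U\cup X|\le2\sum_ih_i-(\ell-1)\le t.$$

The new solution has every edge of $\mathcal A$ that avoids $U\cup X$. Vertices of color 1 keep their seats, so it also has every edge inside the disjoint sets $U_i\cup\{z(B_i)\}$. These edges all touch $U$, so none is counted twice. By $t$-optimality,
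$$\sum_iw\bigl(U_i\cup\{z(B_i)\}\bigr)\le\sum_i\bigl[w(B_i)-w(B_i\setminus X_i)\bigr]+\sum_{u\in U\setminus X}D(u).$$
This gives (1), since $y(B_i)\in X$ for $i\ge2$. If $\pi(B_\ell)=B_1$, then $y(B_1)\in X$ too, and (1) holds with right side 0.

If the $B_i$ are not distinct, cut the sequence into full rounds of the cycle of $\pi$ through $B_1$, followed by at most one shorter part. Each part is $t$-admissible, starts at $B_1$, and has distinct clusters. A full round contributes at most 0, and the shorter part at most $D(y(B_1))$. This proves (1).

Now sum (1) over $B_1\in\mathcal A$. Each $B_i$ then ranges over $\mathcal A$, so
$$\sum_{i=1}^\ell\sum_{A\in\mathcal A}\varphi(A,h_i)\le\sum_{v\text{ of color }2}D(v).$$
This holds for every coloring of the above kind, so we may average it over all permutations of the colors. An edge of $\mathcal O$ has both its colors in $\{1,\dots,h+1\}$ with probability $g(h)/\binom c2$. An edge of $\mathcal A$ touches a color in $\{2,\dots,h+1\}$ with probability $\lambda(h)/\binom c2$. The sum of $D$ over one color class has expectation $2\,apx/c=(c-1)\,apx/\binom c2$. Multiplying by $\binom c2$ gives
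$$\sum_i\bigl[g(h_i)\,opt-f(h_i)\,apx\bigr]\le(c-1)\,apx.$$
Choosing the best sequence proves the first assertion.

Every solution has $N=p\binom c2$ edges, so subtracting 1 from all weights preserves $t$-optimality. For weights in $[1,2]$ and $\theta=\theta(c,t)$ we therefore have $apx-N\ge\theta(opt-N)$. Since $N\ge opt/2$, this gives $apx\ge\theta\,opt+(1-\theta)\,opt/2$. □

A simpler argument handles unequal sizes when $t\ge2c_1$. Index the optimal clusters so that $|O_i|=|A_i|$, and exchange $O_i\setminus A_i$ with $A_i\setminus O_i$. Local optimality gives $w(O_i)\le w(A_i)+\sum_{u\in O_i}D(u)$. Summing over $i$ yields the ratio $1/3$ for arbitrary weights, and hence $2/3$ for weights in $[1,2]$. Theorem 4 will show that neither constant can be raised.

## 3. The metric case

The proof of Theorem 1 gives no credit for the vertices that fill vacated seats. In a metric instance they contribute a fixed share of the optimum, provided that they come from an independently chosen cluster.

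**Theorem 2.** *Let $1\le k\le c$, and let $\mathcal A$ be a $2k$-optimal solution of a metric instance with $p$ clusters of size $c\ge2$. Then*
$$apx\ge\Bigl(1-\frac{2c^2}{p}\Bigr)\frac{2c-2}{4c-k-3}\,opt.$$

**Proof.** Let $\eta=2c^2/p$. We may assume $\eta<1$. Put
$$s=\frac kc,\qquad r=\frac{k(k-1)}{c(c-1)},$$
and note that $r\le s$ and $cs(1-s)=(c-1)(s-r)$. Let $W$ be the weight of the edges common to $\mathcal A$ and $\mathcal O$.

For each pair of *disjoint* clusters $O\in\mathcal O$ and $C\in\mathcal A$, consider the following random move. Choose $k$-subsets $U\subseteq O$ and $X\subseteq C$ uniformly and independently, and exchange their seats along a uniformly random bijection. Call an edge touching $U\cup X$ *old* if it belongs to $\mathcal A$, and *new* if it belongs to the resulting solution. An edge may be both.

Let $L$ and $G$ be the expected weights of the old and the new edges, summed over all disjoint pairs $(O,C)$ and divided by $p$. Since $\mathcal A$ is $2k$-optimal, $G\le L$.

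The old edges touching $X$ have expected weight $(2s-r)w(C)$. Those touching $U$ have expected weight $s\sum_{u\in O}D(u)$, less $r$ times the weight of the edges of $\mathcal A$ inside $O$. Both quantities are non-negative, so extending the sum to all $p^2$ pairs gives
$$L\le(4s-r)\,apx-rW.\tag{2}$$

We bound $G$ by counting two kinds of new edges. Those inside $U$ have expected weight $r\,w(O)$. Each $O$ is disjoint from at least $p-c$ clusters $C$, so they contribute at least $(1-\eta)r\,opt$.

The second kind joins a vertex $b$ that stays to a vertex $x$ that moves. Call $x$ *remote from* $b$ if no optimal cluster meets both $A(b)$ and $A(x)$. At most $c$ optimal clusters meet $A(b)$, and each meets at most $c$ clusters of $\mathcal A$. Hence at most $c^3=\eta n/2$ vertices are not remote from $b$. If $x$ is remote from $b$, then the pairs of clusters named below are disjoint, and $x$ joins the unmoved vertex $b$ in each of these mutually exclusive ways.

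- In the move for $(O(x),A(b))$, we have $x\in U$ and $b\notin X$. This has probability $s(1-s)$.
- For a vertex $u\in A(b)\setminus\{b\}$, in the move for $(O(u),A(x))$, the vertex $x$ takes the seat of $u$ and $b\notin U$. This has probability $s/c$ if $u\notin O(b)$, and $(s-r)/c$ if $u\in O(b)$.

Let $\beta_b=|A(b)\cap O(b)|-1$. The ordered pair $(b,x)$ thus contributes at least $\mu_bw(b,x)/n$ to $G$, where
$$\mu_b=cs(1-s)+(c-1)s-r\beta_b=(c-1)(2s-r)-r\beta_b.$$
For an edge $bb'$ of $\mathcal O$, set $\mu_{bb'}=2s-2r$ if it is also an edge of $\mathcal A$, and $\mu_{bb'}=2s-r$ otherwise. These numbers are non-negative, and their sum over the edges of $\mathcal O$ at $b$ is $\mu_b$. At least $(1-\eta)n$ vertices are remote from both $b$ and $b'$. By the triangle inequality, edges of the second kind contribute at least
$$\sum_{bb'\text{ edge of }\mathcal O}\frac{\mu_{bb'}}n\sum_{x\text{ remote from }b,\,b'}\bigl[w(b,x)+w(b',x)\bigr]\ge(1-\eta)\bigl[(2s-r)\,opt-rW\bigr].$$

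Adding the two kinds gives $G\ge(1-\eta)2s\,opt-rW$. Together with (2), this yields $(4s-r)\,apx\ge(1-\eta)2s\,opt$. The theorem follows because $r/s=(k-1)/(c-1)$. □

For $k=c$ the ratio is $\frac23(1-2c^2/p)$. Consequently, for $0<\varepsilon<1$ and $t\ge2c^3/\varepsilon$, every $t$-optimal solution of a metric instance has ratio at least $\frac23(1-\varepsilon)$, whatever the value of $p$. Indeed, if $p<2c^2/\varepsilon$, then $t>n$ and the solution is optimal.

For fixed $c$ and $\varepsilon$ this leads to a polynomial algorithm. If $p<2c^2/\varepsilon$, enumerate all solutions. Otherwise start from a solution containing a heaviest edge, and apply moves of at most $2c$ vertices as long as one multiplies the weight by more than $1+\varepsilon/p$. The initial weight is at least $opt/n^2$, so there are $O((p/\varepsilon)\log n)$ steps. At the end, the above proof with $k=c$ applies with $G\le L+\varepsilon\,apx$. The ratio is therefore at least $2(1-\varepsilon)/(3+\varepsilon)\ge2/3-\varepsilon$.

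## 4. Tight examples

All our examples come from one construction. We use the word *node* for a vertex of the auxiliary graph $H$.

**Example 1.** Let $0\le\theta\le1$, and let $H$ be a simple $c$-regular bipartite graph with $p$ nodes on each side. Let $V$ be the edge set of $H$, and identify each node with the set of its $c$ edges. The two sides are then two solutions, $\mathcal A=(A_1,\dots,A_p)$ and $\mathcal O$. A cluster of one meets a cluster of the other in at most one vertex. Define
$$w_\theta(u,v)=\begin{cases}1&\text{if }O(u)=O(v),\\ \theta&\text{if }A(u)=A(v),\\ 0&\text{otherwise.}\end{cases}$$
Then $\mathcal O$ is optimal and $apx=\theta\,opt$. The weights $1+w_\theta$ lie in $[1,2]$, have the same $t$-optimal solutions, and give $apx=\frac12(1+\theta)\,opt$.

To decide when $\mathcal A$ is locally optimal, consider any solution $\mathcal P=(P_1,\dots,P_p)$, at distance $d$ from $\mathcal A$. Let $\Gamma$ be the number of edges of $\mathcal O$ that it contains, and $\Lambda$ the number of edges of $\mathcal A$ that it does not contain. Its weight is $apx+\Gamma-\theta\Lambda$.

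A *piece* is a set $P_i\cap O$, with $O\in\mathcal O$, that has at least two elements. Let $h_i$ be the sum of $|Q|-1$ over the pieces $Q\subseteq P_i$. Let $I=\{i:h_i\ge1\}$ and $J=\sum_ih_i$. If there are $q$ pieces and $Z$ is their union, then
$$|Z|=J+q\le2J.$$
Call $P_i$ *mixed* if it is not one of the sets $A_1,\dots,A_p$, and let $m$ be the number of mixed clusters.

**Lemma 2.** *Suppose that $H$ has girth greater than $c$. Then $h_i\le c-1$ for all $i$, $J\le d$, and*
$$\Gamma\le\sum_{i\in I}g(h_i),\tag{3}$$
$$\Lambda\ge(m-J)(c-1)+\sum_{i\in I}f(h_i),\tag{4}$$
$$d\ge(m-J)+\sum_{i\in I}(2h_i-1).\tag{5}$$
*Moreover, $Z$, viewed as a set of edges of $H$, covers at most $m+q$ nodes.*

**Proof.** A piece $Q$ contains $g(|Q|-1)$ edges of $\mathcal O$, and $g$ is superadditive. This gives (3).

Let $i\in I$, and suppose that $P_i$ contains $q_i$ pieces. Their union consists of $h_i+q_i\le c$ edges of $H$, so it is a forest and covers at least $h_i+q_i+1$ nodes. Exactly $q_i$ of these belong to $\mathcal O$. Hence $P_i$ meets at least $h_i+1$ clusters of $\mathcal A$.

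It follows that $P_i$ is mixed, that $h_i\le c-1$, and that at least $h_i$ vertices of $P_i$ lie outside $A_i$. In particular, $J\le d$. Also, $P_i$ contains at most $\binom{c-h_i}2=\binom c2-\lambda(h_i)$ edges of $\mathcal A$, the extreme case being one large part and $h_i$ singletons.

Each of the other $m-|I|$ mixed clusters meets at least two clusters of $\mathcal A$. It therefore contains a relocated vertex and at most $\binom c2-(c-1)$ edges of $\mathcal A$. Since $\mathcal A$ has $p\binom c2$ edges in all,
$$\Lambda\ge\sum_{i\in I}\lambda(h_i)+(m-|I|)(c-1),\qquad d\ge\sum_{i\in I}h_i+(m-|I|).$$
Substituting $m-|I|=(m-J)+\sum_{i\in I}(h_i-1)$ gives (4) and (5).

Finally, $Z$ covers at most $q$ nodes of $\mathcal O$. If $A\in\mathcal A$ contains a vertex of a piece, then the other vertices of that piece lie outside $A$, so $A$ is not a cluster of $\mathcal P$. Exactly $m$ members of $\mathcal A$ are not clusters of $\mathcal P$. □

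Erdős and Sachs [3] proved that $c$-regular graphs of arbitrarily large girth exist. By passing to the bipartite double cover we may take them to be bipartite. By taking disjoint copies we may make them arbitrarily large.

**Theorem 3.** *For all $c,t\ge2$, the locality gap is exactly $\theta(c,t)$ for arbitrary weights, and exactly $\frac12(1+\theta(c,t))$ for weights in $[1,2]$. Both values are attained with arbitrarily many clusters.*

**Proof.** By Theorem 1, it suffices to show that $\mathcal A$ is $t$-optimal in Example 1 when $\theta=\theta(c,t)$ and the girth of $H$ exceeds $\max\{c,2t\}$.

Let $d\le t$. If $J=0$, then $\Gamma=0$ and $\mathcal P$ is no improvement. Otherwise $Z$ is non-empty and $|Z|\le2J\le2t$, so $Z$ is a forest. It covers at least $J+q+1$ nodes, and Lemma 2 gives $m-J\ge1$. By (5), the sequence $(h_i)_{i\in I}$ is $t$-admissible. By (3), the definition of $\theta(c,t)$, and (4),
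$$\Gamma\le\theta\Bigl(c-1+\sum_{i\in I}f(h_i)\Bigr)\le\theta\Lambda.\qquad\square$$

**Corollary 1.** *Let $\rho(c,t)$ be the lower limit, as $p\to\infty$, of the locality gap of metric instances with $p$ clusters of size $c\ge2$. Then*
$$\frac{2c-2}{4c-k-3}\le\rho(c,2k)\le\frac{2c-1}{4c-k-3}\qquad(1\le k\le c-1),$$
$$\frac23\le\rho(c,t)<\frac{2c-2}{3c-4}\qquad(t\ge2c).$$
*In particular, uniformly in $t\ge2$,*
$$\rho(c,t)=\frac{4}{8-\min\{t/c,\,2\}}+O(1/c).$$

**Proof.** The lower bounds come from Theorem 2, and the upper bounds from Theorem 3 and Lemma 1. The last formula extends to odd $t<2c$ because $\rho$ is non-decreasing in $t$. □

For $c\ge3$ the girth of $H$ is $O(\log n)$, so the proof of Theorem 3 covers only moves of logarithmic size. For moves of linear size we use graphs in which all small edge sets are nearly forests.

**Lemma 3.** *For $c\ge3$ and $\delta>0$ there are $\gamma>0$ and arbitrarily large $c$-regular bipartite graphs $H$ of girth greater than $c$ with the following property. Every set $Z$ of at most $2\gamma|E(H)|$ edges covers at least $|Z|/(1+\delta)$ nodes.*

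**Proof.** Fix a $c$-regular bipartite graph $H_0$ of girth greater than $c$, and let $b$ be its number of nodes. Choose $\gamma>0$ so that $e^2b(e\gamma cb)^\delta\le1/3$. In particular, $e\gamma cb<1$.

Replace each node of $H_0$ by $R$ copies, and each edge by an independent, uniformly random perfect matching between the copies of its ends. The resulting graph $H$ is $c$-regular and bipartite, and has $cbR/2$ edges. A cycle of $H$ projects to a closed non-backtracking walk in $H_0$, so the girth of $H$ exceeds $c$.

If the property fails, then for some $1\le v\le\gamma cbR<R/e$ there are $v$ nodes that span at least $a=\lceil(1+\delta)v\rceil$ edges. Any $a$ prescribed pairs among $v$ given nodes are all edges with probability at most $(R-v)^{-a}\le(2/R)^a$. For a given $v$, the probability of failure is therefore at most
$$\binom{bR}{v}\binom{\binom v2}{a}\Bigl(\frac2R\Bigr)^a\le\Bigl(\frac{ebR}v\Bigr)^v\Bigl(\frac{ev}R\Bigr)^a\le\Bigl[e^2b\Bigl(\frac{ev}R\Bigr)^\delta\Bigr]^v\le3^{-v}.$$
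These bounds sum to at most $1/2$, so a suitable $H$ exists for every $R$. □

**Theorem 4.** *For every $c\ge3$ and $\varepsilon>0$ there is $\gamma>0$ such that arbitrarily large metric instances with cluster size $c$ and weights in $[1,2]$ have a $\gamma n$-optimal solution with*
$$apx\le\Bigl(\frac{2c-2}{3c-4}+\varepsilon\Bigr)opt.$$
*For arbitrary weights, the same holds with $c/(3c-4)$ in place of $(2c-2)/(3c-4)$.*

**Proof.** Choose $0<\delta\le1/5$ so small that
$$\theta=\frac{c}{(1-2\delta)(3c-4)}\le\frac c{3c-4}+\varepsilon.$$
Since $c\ge3$, we have $\theta\le1$. Use this $\theta$ in Example 1, with $H$ and $\gamma$ from Lemma 3.

If $d\le\gamma n$, then $|Z|\le2\gamma n=2\gamma|E(H)|$. Lemmas 2 and 3 give
$$m+q\ge\frac{J+q}{1+\delta}\ge(1-\delta)(J+q),$$
and hence $m-J\ge-\delta(J+q)\ge-2\delta J$. Since $\lambda(h)\ge c-1$, we have $f(h)\ge h(c-1)$, so $(c-1)J\le\sum_{i\in I}f(h_i)$. Inequality (4) now yields
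$$\Lambda\ge(1-2\delta)\sum_{i\in I}f(h_i).$$
By (3) and Lemma 1,
$$\Gamma\le\frac c{3c-4}\sum_{i\in I}f(h_i)\le\theta\Lambda.$$
Thus $\mathcal A$ is $\gamma n$-optimal. Its ratio is $\theta$ under $w_\theta$, and $(1+\theta)/2$ under $1+w_\theta$. □

Since $(2c-2)/(3c-4)=2/3+2/(9c-12)$, a large $c$ brings the metric ratio arbitrarily close to $2/3$. In these instances, even choosing any $\lfloor\gamma p\rfloor$ clusters and repartitioning their union optimally gives no improvement.
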